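# Batch Objectives for Risk-sensitive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-sensitive models are often trained by applying a fixed function to the losses in a mini-batch and minimizing its expectation. We ask how well the best such function, at batch size $b$, can minimize a given optimized certainty equivalent (OCE). The function need not estimate the risk; it only has to rank hypotheses correctly. We give three results. First, the worst-case excess risk can be made zero for exactly three kinds of OCE: the expected loss, the entropic risk, and mean-variance. Second, for the conditional value-at-risk (CVaR), every convex batch objective has worst-case excess risk $\Omega(b^{-1/2})$, so the usual batch-CVaR has the optimal rate among convex objectives. Third, without convexity the optimal rate for CVaR is $1/(b\log b)$, up to a factor $\log\log b$. This is of smaller order than the worst-case bias of any batch estimator of CVaR. The upper bound holds for every OCE and inverted OCE with a Lipschitz disutility.

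## 1 Introduction

Optimized certainty equivalents [1] describe many risk-averse training criteria, including the entropic risk, mean-variance, and CVaR. Lee, Park, and Shin [13] prove learning bounds for the minimizer of the empirical OCE. They also introduce inverted OCEs to model risk-seeking methods such as small-loss selection [11].

In practice, the risk measure is often evaluated on each mini-batch instead of the whole sample [11, 12, 14]. This changes the objective, because an OCE is not linear in the distribution. The experiments in [13] suggest that the plug-in choice need not be the best one: penalizing the standard deviation within each batch (batch-SVP) gives a test CVaR as good as, or better than, minimizing the CVaR of each batch (batch-CVaR). This leads to our question.

*Among all functions of the $b$ losses in a batch, which is best for minimizing a given OCE, and how good is it?*

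Existing analyses fix the plug-in objective and bound its bias. For CVaR, Levy et al. [14] show that the bias is of order $b^{-1/2}$ in the worst case, and $O(1/b)$ when the loss has a Lipschitz quantile function. Bias does not settle our question, since an increasing transformation of the risk has the same minimizers. For example, the entropic risk has no unbiased estimator, yet minimizing $\mathbb E e^{\gamma f(Z)}$ minimizes it exactly with batches of size one.

We therefore judge a batch objective by its *gap*, the largest excess risk that its minimizer can have (Section 2). We establish three results (Section 3).

- Theorem 1 identifies all OCEs whose gap can be made zero at some batch size. Batches of size two suffice for all of them.
- Theorem 2 shows that no convex batch objective improves on the rate $b^{-1/2}$ for CVaR. It assumes no smoothness, monotonicity, or bound on the gradients.
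- Theorem 3 gives an objective with gap $O(\log\log b/(b\log b))$ for every OCE, with no regularity assumption on the loss distribution. It also gives the lower bound $\Omega(1/(b\log b))$ for CVaR.

Table 1 summarizes the rates, and Section 4 returns to batch-SVP. Proofs are in Appendix A, and Appendix B discusses related work and the origin of our tools.

**Table 1.** The smallest gap at batch size $b$.

| Risk | Convex objectives | All objectives |
|---|---|---|
| Expected loss, entropic risk | $0$ | $0$ |
| Mean-variance, $b\ge2$ | $0$ | $0$ |
| CVaR | $\Theta(b^{-1/2})$ | $\Omega\big(\frac1{b\log b}\big)$ and $O\big(\frac{\log\log b}{b\log b}\big)$ |
| Any other OCE | positive, $O(b^{-1/2})$ | positive, $O\big(\frac{\log\log b}{b\log b}\big)$ |

**Notations.** We write $[t]_\pm=\max\{0,\pm t\}$, $\delta_t$ for the point mass at $t$, and $\mathbf 1$ for the all-ones vector. If $X$ has law $\mu$, then $\mu\oplus s$ is the law of $X+s$. In estimates, $c$ and $C$ denote positive constants that may change from line to line. Logarithms are natural.

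## 2 Objectives for batch-based learning

A hypothesis is a measurable loss function $f:\mathcal Z\to[0,1]$, and data are drawn from a distribution $P$. Every criterion below depends only on the law $\mu$ of $f(Z)$.

### 2.1 Target measures: OCEs and inverted OCEs

The disutility $\phi$ is convex, nondecreasing, and $L$-Lipschitz on $[-1,1]$, with $\phi(0)=0$ and $1\in\partial\phi(0)$. In particular, $L\ge1$. The OCE of a law $\mu$ on $[0,1]$ is
$$
\rho(\mu)=\min_{\lambda\in[0,1]}\zeta_\mu(\lambda),\qquad \zeta_\mu(\lambda)=\lambda+\mathbb E_\mu\,\phi(X-\lambda).
$$
Restricting $\lambda$ to $[0,1]$ does not change the usual definition [13]. The function $\zeta_\mu$ is convex and $L$-Lipschitz, with values in $[0,L]$. The risk is concave in $\mu$. As a function of the random variable $X$, it is convex, monotone, and shift-additive, and $\rho(\delta_t)=t$.

Our quantitative lower bounds concern the *two-slope* disutilities
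$$
\phi(t)=\gamma_1[t]_+-\gamma_2[t]_-,\qquad 0\le\gamma_2<1<\gamma_1 .
$$
With $\alpha=(1-\gamma_2)/(\gamma_1-\gamma_2)$, these give
$$
\rho(\mu)=\int_0^1D\big(\mu(X>t)\big)\,dt,\qquad D(s)=\gamma_2s+(1-\gamma_2)\min\{s/\alpha,1\}.\tag{1}
$$
The slope of $D$ is $\gamma_1$ below $\alpha$ and $\gamma_2$ above it. The case $\gamma_2=0$ is CVaR at level $\alpha$.

The inverted OCE of [13] assigns to $X$ the value $1-\rho(\text{law of }1-X)$.

### 2.2 Surrogates: batch objectives and their gaps

**Definition 1 (Gap).** A *batch objective* of size $b$ is a bounded measurable function $H:[0,1]^b\to\mathbb R$. Its value is $U_H(\mu)=\mathbb E\,H(X_1,\dots,X_b)$, where the $X_i$ are independent with law $\mu$. Its *gap* is
$$
\operatorname{gap}(H)=\sup\{\rho(\mu)-\rho(\nu):U_H(\mu)\le U_H(\nu)\}.
$$
Let $\Delta_b$ be the infimum of the gap over all $H$, and $\Delta_b^{\rm cvx}$ the infimum over convex $H$.

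For every hypothesis space and every $P$, each minimizer of $U_H$ has excess OCE at most $\operatorname{gap}(H)$. Spaces with two hypotheses show that no smaller number has this property. We often use the definition in the form
$$
\rho(\mu)>\rho(\nu)+\operatorname{gap}(H)\quad\Longrightarrow\quad U_H(\mu)>U_H(\nu).\tag{2}
$$

The definition also covers batches drawn with replacement from a training sample. A minimizer of $U_H$ is then within $\operatorname{gap}(H)$ of the smallest empirical OCE. Its population excess OCE is at most $\operatorname{gap}(H)$ plus twice the uniform deviation bounded in [13].

On any finite-dimensional affine family of laws, $U_H$ is a polynomial of degree at most $b$. Conversely, any polynomial of degree at most $b$ in expectations of bounded functions equals some $U_H$: use a separate sample for each factor of each monomial [10].

Finally, the gap of $H$ for an OCE equals the gap of $x\mapsto-H(\mathbf 1-x)$ for the inverted OCE. Thus Theorems 1–3 hold for inverted OCEs as well, with "concave" in place of "convex".

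## 3 Performance guarantees for batch objectives

### 3.1 Exact objectives via a polynomial identity

The objectives
$$
x_1,\qquad e^{\gamma x_1},\qquad \frac{x_1+x_2}2+\frac c2(x_1-x_2)^2\tag{3}
$$
have zero gap for the expected loss, the entropic risk, and mean-variance, respectively. Larger batches add nothing to this list (see Appendix A.1 for the proof).

**Theorem 1 (Exact objectives).** *We have $\Delta_b=0$ for some $b$ if and only if $\rho$ is one of*
$$
\mathbb EX,\qquad \frac1\gamma\log\mathbb Ee^{\gamma X}\quad(\gamma>0),\qquad \mathbb EX+c\operatorname{Var}(X)\quad(0<c\le\tfrac12).
$$

The restriction $c\le1/2$ comes from the monotonicity of $\phi$ on $[-1,1]$. The proof uses the fact that an OCE is affine on a hyperplane of laws sharing the same optimal $\lambda$. If the OCE is a function of a polynomial, these hyperplanes constrain $\phi$ to solve a differential equation.

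### 3.2 Convex objectives via a coupling of batches

The plug-in objective, batch-SVP, and the objectives in (3) are all convex. Within this class, the plug-in rate for CVaR cannot be improved (see Appendix A.2 for the proof).

**Theorem 2 (Convex objectives).** *For every disutility, $\Delta_b^{\rm cvx}\le L/\sqrt b$. For every two-slope disutility, there is $c_\phi>0$ such that*
$$
\Delta_b^{\rm cvx}\ge\frac{c_\phi}{\sqrt b}\qquad\text{for all }b\ge1.
$$

The upper bound is the standard bias estimate. The lower bound was known for the bias of the plug-in objective [14]. Here it holds for every convex objective, whether or not its value is close to the risk.

### 3.3 General objectives via weighted approximation

A simple objective already passes this barrier. Define
$$
H_{\rm soft}(x)=-\int_0^1\prod_{i=1}^b\Big(1-\frac{\lambda+\phi(x_i-\lambda)}{2L}\Big)\,d\lambda .
$$
Its value is $-\int_0^1(1-\zeta_\mu(\lambda)/(2L))^b\,d\lambda$. It therefore takes a soft minimum of the population function $\zeta_\mu$, whereas the plug-in objective minimizes a noisy estimate of $\zeta_\mu$. This gives the following guarantee (see Appendix A.3 for the proof).

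**Proposition 1 (A monotone objective).** *The function $H_{\rm soft}$ is coordinatewise nondecreasing and quasi-convex, and*
$$
\operatorname{gap}(H_{\rm soft})\le\frac{2L\log(4b)}b .
$$
*If the loss is convex in a model parameter, then so is $-\log(-U_{H_{\rm soft}})$.*

Thus Theorem 2 fails for quasi-convex objectives. Moreover, the faster rate requires neither negative sample weights nor spurious local minima on convex problems.

One might expect $1/b$ to be the limit. On Bernoulli laws, CVaR equals $\min\{p/\alpha,1\}$. Bernstein's theorem [2] states that the best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $b$ has error of order $1/b$. Hence every batch statistic has worst-case bias $\Omega(1/b)$ for CVaR. The gap can nevertheless be smaller (see Appendices A.4 and A.5 for the proof).

**Theorem 3 (General objectives).** *There is an absolute constant $C$ such that, for every disutility and every $b\ge3$,*
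$$
\Delta_b\le\frac{CL\log\log b}{b\log b}.
$$
*For every two-slope disutility, there is $c_\phi>0$ such that, for every $b\ge3$,*
$$
\Delta_b\ge\frac{c_\phi}{b\log b}.
$$

The construction approximates $e^{-\beta\rho(\mu)}$, with $\beta$ proportional to $b$, to a relative error that tends to zero. For two-slope disutilities and losses in $\{0,\frac12,1\}$, the proofs give matching bounds of order $1/(b\log b)$.

## 4 Case study: batch-SVP for CVaR minimization

Batch-SVP minimizes the batch mean plus $\eta\ge0$ times the batch standard deviation. It is convex, so Theorem 2 applies. In fact, its gap does not tend to zero when $\alpha\ne1/2$ (see Appendix A.6 for the proof).

**Proposition 2 (Gap of batch-SVP).** *For CVaR at level $\alpha$, batch-SVP has gap at least $(1-\alpha)|1-2\alpha|/4$, for every $b$ and $\eta$.*

The advantage observed in [13] therefore does not come from a better worst-case approximation rate. This is consistent with the explanation given there, which attributes it to regularization.

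## 5 Summary and future directions

We have (a) identified the OCEs that a batch objective can minimize exactly, (b) shown that batch-CVaR has the optimal rate among convex objectives, and (c) determined the optimal rate for CVaR over all objectives, up to a factor $\log\log b$. We do not know whether that factor is needed.

The gap measures the error that remains after the objective has been minimized. We do not bound the gradient noise of the objectives in Section 3.3, which may be very large, and we make no claim about running time. Two natural next questions are the sharp dependence on $\alpha$ and the rates for smooth, strictly convex disutilities.

## References

[1] A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 2007.

[2] S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 1914.

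[3] C. Blier-Wong, J.-G. Lauzier, and Z. Van Oosten. An axiomatic foundation for optimized certainty equivalents. arXiv:2611.22119, 2026.

[4] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

[5] S. Casalaina-Martin, R. Frongillo, T. Morgan, and B. Waggoner. Multi-observation elicitation. *COLT*, 2017.

[6] D. Davis and B. Recht. What is the objective of reasoning with reinforcement learning? arXiv preprint, 2025.

[7] D. Dentcheva and A. Ruszczyński. Mini-batch risk forms. *SIAM Journal on Optimization*, 2023.

[8] G. Freud, A. Giroux, and Q. I. Rahman. Sur l'approximation polynomiale avec poids $\exp(-|x|)$. *Canadian Journal of Mathematics*, 1978.

[9] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

[10] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 1946.

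[11] B. Han, Q. Yao, X. Yu, G. Niu, M. Xu, W. Hu, I. W. Tsang, and M. Sugiyama. Co-teaching: Robust training of deep neural networks with extremely noisy labels. *NeurIPS*, 2018.

[12] K. Kawaguchi and H. Lu. Ordered SGD: A new stochastic optimization framework for empirical risk minimization. *AISTATS*, 2020.

[13] J. Lee, S. Park, and J. Shin. Learning bounds for risk-sensitive learning. *NeurIPS*, 2020.

[14] D. Levy, Y. Carmon, J. C. Duchi, and A. Sidford. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

[15] K. Marton. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 1996.

[16] R. Mehta, V. Roulet, K. Pillutla, L. Liu, and Z. Harchaoui. Stochastic optimization for spectral risk measures. *AISTATS*, 2023.

[17] M. Nagumo. Über eine Klasse der Mittelwerte. *Japanese Journal of Mathematics*, 1930.

[18] P. Nevai and V. Totik. Weighted polynomial inequalities. *Constructive Approximation*, 1986.

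[19] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 1973.

## A Omitted proofs

We use Chebyshev's growth inequality: a real polynomial $q$ of degree at most $b$ satisfies
$$
|q(x)|\le(2|x|/a)^b\max_{[-a,a]}|q|\qquad\text{for }|x|\ge a.\tag{4}
$$

### A.1 Proof of Theorem 1

Sufficiency follows from (3). Conversely, suppose that $\Delta_b=0$ and that $\rho$ is not the expected loss.

**Step 1: a polynomial that is a function of the risk.** Take objectives $H_m$ whose gaps are below $1/4$ and tend to zero. By (2), an increasing affine change of each $H_m$ gives $U_{H_m}(\delta_0)=0$ and $U_{H_m}(\delta_1)=1$.

For any $\mu$ and $0\le t\le1/(4L)$, the law $(1-t)\delta_{1/2}+t\mu$ has risk in $[1/4,3/4]$. Its value under $U_{H_m}$ is therefore in $[0,1]$. This value is a polynomial in $t$, so (4) bounds $|U_{H_m}(\mu)|$ in terms of $b$ and $L$.

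By Tychonoff's theorem, the $U_{H_m}$ have a pointwise cluster point $U$. It is a polynomial of degree at most $b$ on the simplex of laws over any finite set. It satisfies $U(\delta_0)=0$, $U(\delta_1)=1$, and
$$
\rho(\mu)>\rho(\nu)\ \Longrightarrow\ U(\mu)\ge U(\nu).
$$

If $\rho(\mu)=\rho(\nu)<1$, concavity gives $\rho((1-\epsilon)\mu+\epsilon\delta_1)>\rho(\nu)$. Letting $\epsilon\to0$ and then exchanging $\mu$ and $\nu$ shows that $U(\mu)=U(\nu)$. Hence
$$
U(\mu)=g(\rho(\mu))\quad\text{whenever }\rho(\mu)<1,\qquad g(t):=U(\delta_t).\tag{5}
$$
The function $g$ is not constant on any open interval. Otherwise the polynomial $p\mapsto U((1-p)\delta_0+p\delta_1)$ would be constant on an interval, and hence everywhere.

**Step 2: hyperplanes on which the risk is affine.** Let $\varphi(t)=\phi(t)-t\ge0$. Let $\psi$ be its right derivative and $[t_-,t_+]$ its zero set in $[-1,1]$. If $t_+-t_-\ge1$, taking $\lambda=-t_-$ shows that $\rho$ is the expected loss. So $t_+-t_-<1$.

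Call $(d,\lambda,A)$ *admissible* if $A$ is finite and
$$
t_+-t_-<d<1,\qquad \lambda\in I_d:=(-t_-,\,d-t_+),\qquad \{0,d\}\subset A\subset[0,d].
$$
Then $\psi(-\lambda)<0<\psi(d-\lambda)$. In the affine space of signed measures of mass one on $A$, the hyperplane
$$
K_\lambda=\Big\{\mu:\sum_{x\in A}\mu(x)\psi(x-\lambda)=0\Big\}
$$
therefore meets the interior of the simplex. For a probability measure $\mu\in K_\lambda$, zero is a subgradient of $\zeta_\mu$ at $\lambda$. Thus $\rho(\mu)=\zeta_\mu(\lambda)$, which is affine in $\mu$.

**Case 1: for every admissible triple, $\mu\mapsto\zeta_\mu(\lambda)$ is constant on $K_\lambda$.** Then there are constants $a,a'$ with
$$
\phi(x-\lambda)=a\,\psi(x-\lambda)+a'\qquad(x\in A).
$$
The points $0$ and $d$ determine $a$ and $a'$. Varying $A$ thus gives the identity on all of $[0,d]$. We have $a>0$, since $\phi(d-\lambda)>0\ge\phi(-\lambda)$.

It follows that $\psi$ is continuous, so $\phi$ is continuously differentiable on $(-\lambda,d-\lambda)$. Evaluating at zero gives $a'=0$. Hence $\phi'=1+\phi/a$, and $\phi(t)=a(e^{t/a}-1)$ on this interval.

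In particular $t_-=t_+=0$, and $a=1/\phi''(0)$ does not depend on the triple. The intervals $(-\lambda,d-\lambda)$ now cover $(-1,1)$, so $\rho$ is an entropic risk.

**Case 2: for some admissible triple, $\mu\mapsto\zeta_\mu(\lambda)$ is not constant on $K_\lambda$.** Along some segment in the simplex, $\rho$ is affine and nonconstant while $U$ is polynomial. By (5), $g$ agrees on an open interval $J\subset(0,1)$ with a polynomial $q$ of some degree $k\ge1$.

*The risk is itself a polynomial.* Let $A$ be a finite set whose diameter is smaller than the length of $J$. For all $s$ in some open interval we have $A+s\subset J$, and then
$$
q(\rho(\mu)+s)=U(\mu\oplus s)
$$
is a polynomial in the law $\mu$ on $A$. A finite difference of order $k-1$ in $s$ turns the left side into a nonconstant affine function of $\rho(\mu)$. So $\rho$ is a polynomial on the simplex over $A$.

In particular, for small $d$, the function $r(p)=\rho((1-p)\delta_0+p\delta_d)$ is a nonconstant polynomial. Choose $p_0\in(0,1)$ with $r'(p_0)\ne0$. For $t\in(d,1-d)$, the function $g(t-r(p_0)+r(p))$ is a polynomial in $p$ by (5). Inverting $r$ locally shows that $g$ is analytic near $t$.

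Since $d$ can be arbitrarily small, $g$ is analytic on $(0,1)$ and equals $q$ there. We may therefore take $J=(0,1)$. Thus $\rho$ is a polynomial on the simplex over every finite set of diameter less than one.

*The hyperplanes are parallel.* Take any admissible triple, and extend the polynomial $\rho$ to the affine space over $A$. On the simplex, $\rho(\mu)\le\zeta_\mu(\lambda)$, with equality on $K_\lambda$. At points of $K_\lambda$ interior to the simplex, the differential of $\rho$ therefore equals that of $\mu\mapsto\zeta_\mu(\lambda)$. This is a polynomial identity, so it holds on all of $K_\lambda$.

These differentials differ for different $\lambda\in I_d$. Indeed, their value in the direction $\delta_d-\delta_0$ is $d+\varphi(d-\lambda)-\varphi(-\lambda)$, which strictly decreases on $I_d$. The hyperplanes $K_\lambda$ are thus pairwise disjoint, and hence parallel. Fixing $\lambda_0\in I_d$, we get
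$$
\psi(x-\lambda)=a_1(\lambda)\psi(x-\lambda_0)+a_2(\lambda).
$$
As in Case 1, this extends from $A$ to all $x\in[0,d]$.

*Solving the equation.* Differentiation in $x$ gives $\varphi''(\cdot-\lambda)=a_1(\lambda)\varphi''(\cdot-\lambda_0)$ as distributions on $(0,d)$. The distribution $\varphi''(\cdot-\lambda_0)$ is nonzero, because $\psi(\cdot-\lambda_0)$ changes sign there. Pairing with a test function shows that $a_1$ is smooth.

Differentiating at $\lambda=\lambda_0$ gives $\varphi'''=\gamma\varphi''$ for a constant $\gamma$. Hence $\varphi''(t)=\kappa e^{\gamma t}$ on $(-\lambda_0,d-\lambda_0)$, with $\kappa>0$. Again $t_-=t_+=0$. These intervals all contain zero and cover $(-1,1)$, so one formula holds throughout.

If $\gamma\ne0$, minimizing over $\lambda$ yields
$$
\rho(\mu)=\mathbb EX+\frac{\kappa}{\gamma^2}\big(\log\mathbb Ee^{\gamma X}-\gamma\,\mathbb EX\big),
$$
which is not a polynomial on two-point laws. So $\gamma=0$ and $\phi(t)=t+\kappa t^2/2$. This is mean-variance, and monotonicity gives $\kappa\le1$. ∎

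### A.2 Proof of Theorem 2

**Upper bound.** Let $H(x)=\rho(\hat\mu)$, where $\hat\mu$ is the empirical law of the batch. This objective is convex, and $U_H\le\rho$. With $\xi=\zeta_{\hat\mu}-\zeta_\mu$,
$$
\rho(\mu)-U_H(\mu)\le\mathbb E|\xi(0)|+\int_0^1\mathbb E|\xi'(\lambda)|\,d\lambda\le\frac L{\sqrt b}.
$$
Here $\xi(0)$ and $\xi'(\lambda)$ are centered averages of $b$ independent variables, each with range of length at most $L$. The bound on the gap follows.

**Lower bound.** We first record a coupling of binomial counts.

**Lemma 1.** *Fix $p\in(0,1)$, and let $q=1-p$ and $h=\tau\sqrt{pq/b}$. There are $\tau_0,C>0$, depending only on $p$, with the following property. For $b\ge2$ and $0<\tau\le\tau_0$, one can couple*
$$
N\sim\operatorname{Bin}(b,p),\qquad N'\sim\tfrac12\operatorname{Bin}(b,p+h)+\tfrac12\operatorname{Bin}(b,p-h)
$$
*so that $N'=N$ whenever $|N-bp|>C\sqrt b$, and $\mathbb E[\,|N'-N|\mid N]\le C\tau^2\sqrt b$.*

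*Proof.* Put $z=(N-bp)/\sqrt{bpq}$. The likelihood ratio of the second law to the first, evaluated at $N$, is $\Lambda=e^{A}\cosh B$, where
$$
\begin{aligned}
A&=\tfrac N2\log(1-h^2/p^2)+\tfrac{b-N}2\log(1-h^2/q^2)\ge-C\tau^2,\\
B&=N\operatorname{artanh}(h/p)-(b-N)\operatorname{artanh}(h/q)=\tau z+O(\tau^3).
\end{aligned}
$$
Therefore $\Lambda\ge1-C\tau^2$, and $\Lambda<1$ only if $|z|\le C$. Direct calculation also gives
$$
\mathbb E(\Lambda-1)^2=\frac{(1+\tau^2/b)^b+(1-\tau^2/b)^b}2-1\le\tau^4,\qquad \mathbb E[(\Lambda-1)z^2]=\tau^2\Big(1-\frac1b\Big).
$$
Two applications of Cauchy–Schwarz yield
$$
\tau^4/4\le\mathbb E|\Lambda-1|\cdot\mathbb E[|\Lambda-1|z^4]\le\mathbb E|\Lambda-1|\cdot\tau^2(\mathbb Ez^8)^{1/2}.
$$
Since $\mathbb Ez^8\le C$, we get $\mathbb E[\Lambda-1]_+=\frac12\mathbb E|\Lambda-1|\ge c\tau^2$. Also $\mathbb E([\Lambda-1]_+|z|)\le\tau^2$. Thus $|z|$ has mean at most $C$ under the law whose density with respect to $\operatorname{Bin}(b,p)$ is proportional to $[\Lambda-1]_+$.

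Keep $N'=N$ with probability $\min\{1,\Lambda\}$, and otherwise draw $N'$ from that law. This gives the required marginal. A redraw has conditional probability at most $C\tau^2$, occurs only when $|z|\le C$, and moves the count by at most $C\sqrt b$ on average. ∎

Let $H$ be convex. We may assume that $b$ exceeds any constant depending on $\phi$, by adding unused coordinates. We may also assume that $H$ is symmetric, by averaging over permutations. Write $U=U_H$, and suppose that $\operatorname{gap}(H)<1/6$, as there is otherwise nothing to prove. Constants below depend only on $\phi$.

**Step 1: a family of laws with a peak.** Put $v_0=1/3$, $v_2=2/3$, and $\theta=\alpha/2$. Choose $v_1\in(v_0,v_2)$ with
$$
(v_1-v_0)(1-\theta)\frac{\gamma_1+\gamma_2}2=(v_2-v_1)\gamma_1\theta .
$$
Let $\pi=(1-\theta)\delta_{v_0}+\theta\delta_{v_2}$ and $\mu_p=p\delta_{v_1}+(1-p)\pi$. By (1),
$$
\begin{aligned}
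\rho(\mu_p)&=v_0+(v_1-v_0)D\big(\theta+(1-\theta)p\big)+(v_2-v_1)\gamma_1\theta(1-p)\\
&=\rho(\mu_{p_0})-\kappa|p-p_0|,
\end{aligned}\tag{6}
$$
where $p_0=\theta/(1-\theta)\in(0,1)$ and $\kappa=(v_1-v_0)(1-\theta)(\gamma_1-\gamma_2)/2>0$. Set $\mu=\mu_{p_0}$, and let $X\sim\mu^{\otimes b}$.

**Step 2: controlling the subgradients.** For $x\in\{v_0,v_1,v_2\}^b$, let $G(x)$ be the subgradient of $H$ at $x$ with least Euclidean norm. This choice commutes with permutations. Define
$$
S=\mathbb E\sum_iG_i(X),\qquad W=b\,\mathbb E[G_1(X)\mid X_1=v_2].
$$
We claim that
$$
S>0,\qquad \mathbb E\|G(X)\|_1\le4S/\mu(v_2).\tag{7}
$$

Let $\bar x$ be the mean of the coordinates of $x$. Symmetry, convexity, and (2) give
$$
H(x)\ge H(\bar x\mathbf 1)>H(0)\ge H(x)-\langle G(x),x\rangle .
$$
So some coordinate of $G(x)$ is positive. Applying the subgradient inequality to a transposition of $x$ gives $(G_i(x)-G_j(x))(x_i-x_j)\ge0$. Moreover, $G_i(x)=G_j(x)$ when $x_i=x_j$. Hence $G_i(x)>0$ whenever $x_i=v_2$.

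By monotonicity of subgradients, raising $x_i$ to $v_2$ cannot decrease $G_i$. Consequently $W>0$ and $\mathbb E\sum_i[G_i(X)]_+\le W$.

Now apply the map $v\mapsto v-\frac13+\frac16\mathbb I\{v=v_2\}$ to every coordinate of $X$. This lowers the risk by at least $1/6$, so it strictly lowers $U$. The subgradient inequality gives $-S/3+\mu(v_2)W/6<0$. Thus $S>0$, and
$$
\mathbb E\|G(X)\|_1\le2W-S\le4S/\mu(v_2),
$$
which proves (7).

**Step 3: coupling the batches.** Let $N$ count the coordinates of $X$ equal to $v_1$. Draw $N'$ given $N$ as in Lemma 1, with $p=p_0$. Form $Y$ from $X$ as follows.

- If $N'>N$, choose $N'-N$ of the coordinates different from $v_1$ uniformly, and set them to $v_1$.
- If $N'<N$, choose $N-N'$ of the coordinates equal to $v_1$ uniformly, and redraw them independently from $\pi$.

Then $Y$ has law $\frac12\mu_{p_0+h}^{\otimes b}+\frac12\mu_{p_0-h}^{\otimes b}$. For large $b$, changes occur only when $\min\{N,b-N\}\ge cb$. Hence
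$$
\Pr(Y_i\ne X_i\mid X)\le C\tau^2/\sqrt b\qquad\text{for every }i.
$$

Set $s=\kappa h/2$, which is a constant multiple of $\tau/\sqrt b$. The subgradient inequality and (7) give
$$
\mathbb EH(Y+s\mathbf 1)-\mathbb EH(X)\ge sS-\frac{C\tau^2}{\sqrt b}\,\mathbb E\|G(X)\|_1\ge\frac S{\sqrt b}(c\tau-C\tau^2).
$$
For a sufficiently small constant $\tau$, we have $s\le1/3$ and the right side is positive. One of the two laws $\mu_{p_0\pm h}\oplus s$ then has a larger value of $U$ than $\mu$. By (6), both have risk $\rho(\mu)-s$. So $\operatorname{gap}(H)\ge s\ge c_\phi/\sqrt b$. ∎

### A.3 Proof of Proposition 1

Each factor in the definition of $H_{\rm soft}$ lies in $[1/2,1]$, is nonincreasing in $x_i$, and is jointly concave in $(x,\lambda)$. Monotonicity follows. Prékopa's theorem [19] states that marginals of log-concave functions are log-concave. Hence $-H_{\rm soft}$ is log-concave, and $H_{\rm soft}$ is quasi-convex.

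If the loss is convex in a parameter, then $\zeta_\mu(\lambda)$ is jointly convex in that parameter and $\lambda$. The same theorem shows that $-U_{H_{\rm soft}}$ is log-concave in the parameter.

Let $m_\mu=1-\rho(\mu)/(2L)\in[1/2,1]$. On an interval of length $1/(2b)$ adjacent to a minimizer of $\zeta_\mu$, we have $1-\zeta_\mu/(2L)\ge m_\mu(1-1/(2b))$. Therefore
$$
\frac{m_\mu^b}{4b}\le-U_{H_{\rm soft}}(\mu)\le m_\mu^b .
$$
If $U_{H_{\rm soft}}(\mu)\le U_{H_{\rm soft}}(\nu)$ and $\rho(\mu)\ge\rho(\nu)$, it follows that
$$
\frac{\rho(\mu)-\rho(\nu)}{2L}=m_\nu-m_\mu\le\log\frac{m_\nu}{m_\mu}\le\frac{\log(4b)}b .\qquad∎
$$

### A.4 Proof of the upper bound in Theorem 3

All constants in this subsection are absolute. Since every gap is at most one, we may assume that $b$ is large. Put $w(t)=e^{-|t|/2}$. The rate $1/\log n$ for approximation with this weight is classical [8]; we prove the form that we need.

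**Lemma 2.** *For $n\ge2$ and $R\ge n^{-2}$, there is a real polynomial $Q$ of degree at most $n$ such that $Q(0)=1$ and*
$$
\int_{-R}^Rw(t)\,|Q'(t)-w'(t)|\,dt\le C\min\Big\{\frac1{\log n},\frac Rn\Big\}.
$$

*Proof.* Fix a Schwartz function $\chi$ with integral one and Fourier transform supported in $[-1,1]$. Let $\psi_T$ be the convolution of $w'$ with $T\chi(T\,\cdot)$. Since $w'$ is integrable and has bounded variation,
$$
\|\psi_T-w'\|_1\le C/T,\qquad \psi_T(t)=\int_{-T}^Ta(\tau)e^{i\tau t}\,d\tau,\qquad |a|\le C.
$$
We define $Q'$ by replacing $e^{i\tau t}$ with a polynomial in $t$ of degree less than $n$ and taking the real part. We use the better of two choices.

First, take $T=(\log n)/(4\pi)$. On the unit disc, the function $z\mapsto\exp(it\operatorname{artanh}(z)/\pi)$ is analytic and bounded by $e^{|t|/4}$, because $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. Its $j$th Taylor coefficient is a polynomial in $t$ of degree at most $j$, with modulus at most $e^{|t|/4}$.

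At $z=\tanh(\pi\tau)$ this function equals $e^{i\tau t}$, and $1-|z|\ge e^{-2\pi T}=n^{-1/2}$. Keeping the first $n$ terms leaves an error of at most $e^{|t|/4}\sqrt n\,e^{-\sqrt n}$. The total weighted error is at most $C/T+CT\sqrt n\,e^{-\sqrt n}\le C/\log n$.

Second, take $T=n/(2eR)$ and use the ordinary Taylor polynomial of $e^{i\tau t}$. Its error on $[-R,R]$ is at most $(TR)^n/n!\le2^{-n}$. Since $T\le n^3$, the total weighted error is at most $C/T+CT2^{-n}\le CR/n$. ∎

Let $\beta=b/(50L)$ and $u=-\beta\zeta_\mu$. The function $u$ is concave and $b$-Lipschitz, with values in $[-b/50,0]$. Its maximum is $u^*=-\beta\rho(\mu)$. We approximate $e^{u^*}$ by a polynomial in the values of $u$.

**Step 1: a telescoping formula.** On the grid $\{j2^{-k}:0\le j\le2^k\}$, write $u_j=u(j2^{-k})$. For a function $Q$, define
$$
M_k^Q(u)=\sum_{j=0}^{2^k}e^{u_j}-\sum_{j=0}^{2^k-1}e^{(u_j+u_{j+1})/2}\,Q(u_{j+1}-u_j).
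$$
For $Q=w$, the terms of the second sum are $\min\{e^{u_j},e^{u_{j+1}}\}$. A concave sequence is unimodal, so $M_k^w(u)=\max_je^{u_j}$.

Let $u^{(k)}$ be the piecewise linear interpolant of $u$ on the $k$th grid. It is concave, and $M_k^w(u^{(k-1)})=M_{k-1}^w(u)$.

Set $K=\lceil2\log_2b\rceil$, $n=\lfloor b/2\rfloor$, and $R_k=b2^{-k}$. For $0\le k\le K$, let $Q_k$ be given by Lemma 2 with $R=R_k$, and let $\epsilon_k$ be its weighted error. Define
$$
V(u)=M_0^{Q_0}(u)+\sum_{k=1}^K\Big[M_k^{Q_k}(u)-M_k^{Q_k}(u^{(k-1)})\Big].
$$
With $w$ in place of every $Q_k$, this sum telescopes to $M_K^w(u)$, which lies between $(1-1/b)e^{u^*}$ and $e^{u^*}$.

**Step 2: the error at one level.** Put $E=Q_k-w$. Since $E(0)=0$, integrating $E'$ from zero and using Fubini's theorem give
$$
\sup_{|t|\le R_k}w(t)|E(t)|\le\epsilon_k,\qquad \frac12\int_{-R_k}^{R_k}w|E|\le\epsilon_k.\tag{8}
$$
The first inequality bounds the error at level zero by $\epsilon_0e^{u^*}$.

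For $k\ge1$, consider a cell of the $(k-1)$th grid. Let $u_l,u_m,u_r$ be the values of $u$ at its left end, midpoint, and right end. By concavity,
$$
d_2:=u_r-u_m\ \le\ d:=\frac{u_r-u_l}2\ \le\ d_1:=u_m-u_l .
$$
Up to sign, this cell contributes the following amount to the error in the $k$th bracket:
$$
\begin{aligned}
&e^{u_l}\big[e^{d_1/2}E(d_1)-e^{d/2}E(d)\big]+e^{u_r}\big[e^{-d_2/2}E(d_2)-e^{-d/2}E(d)\big]\\
&\qquad=\int_d^{d_1}e^{u_l+t/2}\big(E'+\tfrac12E\big)\,dt-\int_{d_2}^de^{u_r-t/2}\big(E'-\tfrac12E\big)\,dt .
\end{aligned}
$$
In the first integral, both $u_l$ and $u_l+t$ are at most $u^*$. Hence $e^{u_l+t/2}\le e^{u^*}w(t)$. Likewise $e^{u_r-t/2}\le e^{u^*}w(t)$ in the second. The contribution is therefore at most
$$
e^{u^*}\int_{d_2}^{d_1}w\big(|E'|+\tfrac12|E|\big)
$$
in absolute value.

By concavity, the intervals $[d_2,d_1]$ from different cells have disjoint interiors. They all lie in $[-R_k,R_k]$. By (8), the whole level has error at most $2\epsilon_ke^{u^*}$, regardless of the number of cells. Summing over the levels,
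$$
\big|e^{-u^*}V(u)-1\big|\le\frac1b+C\sum_{k\ge0}\min\Big\{\frac1{\log b},2^{-k}\Big\}\le\frac{C\log\log b}{\log b}.
$$

**Step 3: removing the exponentials.** Every exponent in $V$ is an average of values of $u$, so it lies in $[-b/50,0]$. Replace each exponential by its Taylor polynomial of degree $n$. Each replacement has error at most
$$
\frac{(b/50)^{n+1}}{(n+1)!}\le(e/25)^{b/2}\le e^{-b}.
$$
There are $O(b^2)$ terms. By (8), every value of $Q_k$ that occurs has modulus at most $Ce^{b/100}$. Since $e^{u^*}\ge e^{-b/50}$, the added relative error is exponentially small.

We have obtained a polynomial of degree at most $2n\le b$ in finitely many expectations $\zeta_\mu(\lambda)$, with coefficients independent of $\mu$. Its negative equals $U_H$ for some batch objective $H$. For all $\mu$,
$$
(1-\epsilon)e^{-\beta\rho(\mu)}\le-U_H(\mu)\le(1+\epsilon)e^{-\beta\rho(\mu)},\qquad \epsilon=\frac{C\log\log b}{\log b}.
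$$
For large $b$ we have $\epsilon\le1/2$, and so
$$
\operatorname{gap}(H)\le\frac1\beta\log\frac{1+\epsilon}{1-\epsilon}\le\frac{CL\log\log b}{b\log b}.\qquad∎
$$

For a two-slope disutility and losses in $\{0,\frac12,1\}$, the maximum of $u$ is attained on the grid with $k=1$. We can then take $K=1$, which removes the factor $\log\log b$.

### A.5 Proof of the lower bound in Theorem 3

Put $r=1/(b\log b)$. We need a local form of the weighted Markov–Bernstein inequality (compare [18]).

**Lemma 3.** *Let $b\ge3$, and let $q$ be a real polynomial of degree at most $b$ with $|q(x)|\le|x+ir|\,e^{8b|x|}$ on $[-1,1]$. Then $|q''|\le C/r$ on $[-r/2,r/2]$, for an absolute constant $C$.*

*Proof.* The hypothesis and (4) give
$$
\log\Big|\frac{q(x)}{x+ir}\Big|\le Cb\log(1+|x|)\qquad\text{for all real }x.
$$
For $z$ in the upper half-plane and $a\in\mathbb C$, the quantity $\log|z-a|$ is at most the Poisson integral of $x\mapsto\log|x-a|$ at $z$, with equality if $\operatorname{Im}a\le0$. Apply this to the roots of $q$ and to $a=-ir$. For $z=x+iy$ with $y>0$ and $|z|\le r$, we get
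$$
\log\Big|\frac{q(z)}{z+ir}\Big|\le Cb\int_{\mathbb R}\frac{\log(1+|x+ys|)}{1+s^2}\,ds\le Cbr\log(e/r)\le C.
$$
By conjugation and continuity, $|q|\le Cr$ on the whole disc $|z|\le r$. Cauchy's estimate completes the proof. ∎

**Step 1: reduction to two variables.** For $(x,y)\in[-2,2]^2$, define a law $\mu_{x,y}$ on $\{0,\frac12,1\}$ by
$$
\mu_{x,y}(X\ge\tfrac12)=\alpha+\epsilon x,\qquad \mu_{x,y}(X=1)=\frac\alpha2+\epsilon\,\frac{(\gamma_1-\gamma_2)y-\gamma_2x}{\gamma_1}.
$$
Choose $\epsilon>0$, depending only on $\phi$, so that these are valid laws with $\mu_{x,y}(X=1)\le\alpha$. By (1),
$$
\rho(\mu_{x,y})=\rho(\mu_{0,0})+\kappa\big(y+\min\{x,0\}\big),\qquad \kappa=\epsilon(\gamma_1-\gamma_2)/2.
$$

Fix $H$ and any $\delta>\operatorname{gap}(H)/\kappa$. It suffices to show that $\delta\ge cr$ for an absolute constant $c$, so we may assume $\delta\le r/2$.

Let $F(x,y)=U_H(\mu_{x,y})$ and $g(y)=F(0,y)$. These are polynomials of degree at most $b$. By (2), $g$ is nonconstant, and for $|x|\le1$ and $|y|\le1/2$,
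$$
g(y+\min\{x,0\}-\delta)<F(x,y)<g(y+\min\{x,0\}+\delta).\tag{9}
$$

**Step 2: a point of controlled growth.** Let $y_0$ maximize $|g'(y)|e^{-8b|y|}$ over $\mathbb R$, and call the maximum $m>0$. On $[-1/4,1/4]$ we have $|g'|\le me^{2b}$. For $|y|\ge1/2$, inequality (4) gives
$$
|g'(y)|e^{-8b|y|}\le m\big(8|y|e^{2-8|y|}\big)^b<m .
$$
So $|y_0|<1/2$.

After an increasing affine change of $H$, we may assume $g(y_0)=0$ and $|g'(y_0)|=1$. The choice of $y_0$ then gives
$$
|g'(y_0+t)|\le e^{8b|t|},\qquad |g(y_0+t)|\le|t|e^{8b|t|}\qquad(t\in\mathbb R).\tag{10}
$$

**Step 3: the corner.** Put $q_1(x)=g(y_0+x)$ and $q_2(x)=F(x,y_0)$. By (9), (10), and $b\delta\le1$, both are bounded in modulus by $C|x+ir|e^{8b|x|}$ on $[-1,1]$. Both vanish at zero, and $|q_1'(0)|=1$. For $0<h\le r/2$, Lemma 3 yields
$$
|q_1(-h)|\ge h-Ch^2/r,\qquad |q_2(h)+q_2(-h)|\le Ch^2/r.
$$
On the other hand, (9) and (10) give
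$$
|q_2(h)|\le C\delta,\qquad |q_2(-h)-q_1(-h)|\le C\delta .
$$
Together these imply $h\le C(\delta+h^2/r)$. Taking $h$ to be a sufficiently small absolute multiple of $r$ gives $\delta\ge cr$. ∎

### A.6 Proof of Proposition 2

Let $U$ be the value of batch-SVP, so that $U\ge0$ and $U(\delta_t)=t$. Let $\mu_p=(1-p)\delta_0+p\delta_{1/2}$.

If $U(\mu_p)>1$ for some $p$, comparison with $\delta_1$ shows that the gap is at least $1/2$. Otherwise, comparison with the point mass at $U(\mu_p)$ shows that the gap is at least $|U(\mu_p)-\rho(\mu_p)|$ for every $p$.

The expected penalty $U(\mu_p)-p/2$ is the same at $p=\alpha$ and $p=1-\alpha$. In contrast,
$$
\rho(\mu_p)-\frac p2=\frac{\min\{p/\alpha,1\}-p}2
$$
differs by at least $(1-\alpha)|1-2\alpha|/2$ between these two points. At one of them, $|U-\rho|$ is at least half of this difference. ∎

## B Related work

**Mini-batch risks.** The expectation of a risk measure evaluated on a batch has been studied for top-$k$ selection [12], distributionally robust objectives [14], spectral risks [16], and general risk forms [7]. These works analyze the plug-in construction, while we optimize over all batch objectives. The multilevel estimator of [14] reduces the expected cost of a gradient, but it still targets the plug-in objective at its largest batch size. Methods that learn $\lambda$ as an additional parameter have no gap of this kind and fall outside Definition 1.

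**Characterizations.** At batch size one, Theorem 1 reflects the classical fact that a shift-additive quasi-arithmetic mean is linear or exponential [17]. Blier-Wong et al. [3] characterize mean-variance through a randomization axiom. Casalaina-Martin et al. [5] study which statistics can be elicited from several observations, and obtain lower bounds from the polynomial structure of level sets. That viewpoint is the closest to our proof of Theorem 1. Their losses take a reported value as an argument, whereas a batch objective must order all laws with a single polynomial. Davis and Recht [6] describe the polynomial objectives induced by group-based updates for binary rewards.

**Proof techniques.** Polynomial approximation is a standard way to reduce the bias of estimators of nonsmooth functionals [4]. Applied to $D$ in (1), it gives the rate $1/b$, which Theorem 3 improves. The additional logarithm comes from approximation with the weight $e^{-|t|}$ [8, 18], and Lemmas 2 and 3 are versions of those classical results. The telescoping over grids follows the multilevel principle [9]. Pairing a subgradient with the conditional probabilities that coordinates change, as in Appendix A.2, comes from the coupling approach to concentration of convex functions [15].
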